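# The Sharpness Cost of Refitting Lengthscales in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) usually re-estimates the lengthscales of its Gaussian process (GP) after every query. Under a fixed kernel, the cumulative *sharpness loss* of the GP is proportional to its information gain. We ask how much of this relation survives arbitrary refitting. With one lengthscale per coordinate, existing answers lose a factor exponential in the dimension $d$. For Matérn-$\nu$ kernels, we show that a factor $d^{\lceil\nu\rceil-1}$ suffices, up to logarithms. We also find the dimension-free law: up to logarithms, the average loss is at most the average information gain raised to the power $\min\{1,1/\nu\}$. This power is optimal, even when the lengthscales barely move. The same law governs minimax regret with unknown lengthscales. For $\nu=5/2$ and maximum information gain $\Gamma_T$, the optimal dimension-free rate is $T^{4/5}\Gamma_T^{1/5}$ rather than $\sqrt{T\Gamma_T}$. Finally, the squared exponential is the only Gaussian scale mixture for which sublinear information gain guarantees sublinear sharpness loss under refitting.

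## 1 Introduction

BO chooses expensive evaluations using the uncertainty of a GP surrogate. Its regret analysis needs confidence bands that cover the objective and that become narrow along the queried points. For a fixed kernel, the second requirement follows from an identity: the logarithmic predictive variances sum to a log-determinant [1].

In practice the kernel changes between rounds, often through automatic relevance determination (ARD), which fits one lengthscale per coordinate. The sum then no longer telescopes. Sinaga, Martinelli, Turpeinen and Kaski [2] call its terms the *sharpness loss*. They design an online learner, OSCBO, to keep the total close to that of the true kernel.

This raises a prior question: **how much sharpness can refitting lose?** Suppose that every kernel in a box of lengthscales quickly becomes sharp on a domain. Must a GP that moves among these kernels become sharp too?

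**Contributions.** Let $S_T$ be the cumulative sharpness loss under refitting, and let $\Gamma_T$ be the largest information gain of any single candidate kernel.

- **Conceptual:** Small ARD perturbations can cancel everything that a local linear trend reveals about the next query. In high dimension, refitting can therefore remove the benefit of all smoothness beyond one derivative.
- **Methodological:** We replace the telescoping identity with a clustering argument that applies to every refitting rule and every trajectory. Its dependence on $d$ is polynomial.
- **Theoretical:** Uniformly in $d$, we prove $S_T/T=\tilde{\mathcal O}\big((\Gamma_T/T)^{\min\{1,1/\nu\}}\big)$ and show that the exponent is optimal. We also determine the corresponding minimax regret exponent.

| A refitting lens on GP-UCB | Masking construction | Theoretical guarantees |
|---|---|---|
| Cor. 4.1: sharpness controls regret | Lem. 5.1: hiding one query | Thm. 6.1: upper bounds |
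| Prop. 4.2: when refitting is free | Lem. 5.2: small information gain | Thm. 6.2: lower bounds |
| | Lem. 5.3: two families | Thm. 6.3: regret and coverage |

## 2 Related Work

**BO with changing hyperparameters.** Two bounds apply to arbitrary selection rules. The first follows from a comparison of kernel norms [3], which also underlies [4, 5]. On a box $[\theta_{\min},\theta_{\max}]^d$, it gives $S_T=\mathcal O((\theta_{\max}/\theta_{\min})^d\,\Gamma_T)$. The second charges each member of a finite library separately and gives $S_T=\mathcal O(|\Theta|\Gamma_T)$ [6, 7]. For an ARD grid, both factors are exponential in $d$.

For OSCBO's own rule, [2, Lemma 6.2] states an additive gap of $\tilde{\mathcal O}(\sqrt T)$. We do not use that result. Recent work also studies convergence with estimated covariance parameters [8] and the advantages of isotropic kernels in high dimension [9].

**Potential and information-gain arguments.** Our upper bound combines the elliptical potential method [10], the counting of wide rounds from eluder-dimension analyses [11], and ball-growing decompositions [12]. Domain partitions were used for Matérn bandits in [13]. We bound information gain by finite-dimensional projection, as in [14].

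**Misspecification and erasures.** Nearly orthogonal vectors amplify small errors in linear models [15]. Our lower bound makes a lengthscale perturbation produce such errors. To do so, we borrow the unbiased estimators used in population recovery from erasures [16, 17].

## 3 Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be compact and put $\Lambda=\log(eT)$. Positive constants $c,C$ may depend on the kernel profile, the noise level $\sigma$, and the degrees $\ell,J$ introduced below. They never depend on $d$, $T$ or $\mathcal X$.

### 3.1 Radial Kernels with ARD Lengthscales

For $\theta\in(0,\infty)^d$, put $A_\theta=\mathrm{diag}(1/\theta_i)$ and

$$k_\theta(x,x')=\int e^{-s\|A_\theta(x-x')\|^2}\,dQ(s),$$

where $Q$ is a probability measure on $(0,\infty)$. A point mass gives the squared exponential kernel. The Matérn-$\nu$ kernel has $dQ\propto s^{-\nu-1}e^{-\nu/(2s)}ds$. In that case, direct integration gives

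$$\mathcal M_J(h):=\int\min\{1,sh^2\}^J\,dQ(s)\le Ch^{2\min\{J,\nu\}},\tag{1}$$

with an extra factor $\log(e+1/h)$ when $J=\nu$.

We use the feature map

$$\Phi(w)(s)=e^{-s\|w\|^2}\Big(\sqrt{(2s)^j/j!}\;w^{\otimes j}\Big)_{j\ge0},\tag{2}$$

with values in $L^2\big(Q;\bigoplus_j(\mathbb R^d)^{\otimes j}\big)$. It satisfies $k_\theta(x,x')=\langle\Phi(A_\theta x),\Phi(A_\theta x')\rangle$. Write $\|\cdot\|_\theta$ for the reproducing kernel Hilbert space (RKHS) norm on $\mathcal X$. Its unit ball consists of the functions $x\mapsto\langle g,\Phi(A_\theta x)\rangle$ with $\|g\|\le1$.

### 3.2 Sharpness under Refitting

Round $t$ uses lengthscales $\hat\theta_{t-1}$, queries $x_t$, and observes $f(x_t)$ plus noise. Regret is $R_T=\sum_t(\max f-f(x_t))$. The GP with noise variance $\sigma^2$ has posterior mean $\mu_{t-1}(x;\theta)$. Its posterior variance has the standard variational form

$$\sigma_{t-1}^2(x;\theta)=\max\Big\{F(x)^2:\ \|F\|_\theta^2+\sigma^{-2}\sum_{i<t}F(x_i)^2\le1\Big\}.\tag{3}$$

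The sharpness loss of [2] is

$$L_t^s(\theta)=\frac{\log(1+\sigma^{-2}\sigma_{t-1}^2(x_t;\theta))}{\log(1+\sigma^{-2})}.$$

It lies between $\sigma_{t-1}^2(x_t;\theta)$ and $C\sigma_{t-1}^2(x_t;\theta)$. We compare the refitted and fixed totals,

$$S_T=\sum_{t=1}^TL_t^s(\hat\theta_{t-1}),\qquad S_T(\theta)=\sum_{t=1}^TL_t^s(\theta)=\frac{\log\det(I+\sigma^{-2}K_\theta)}{\log(1+\sigma^{-2})},$$

where $K_\theta$ is the kernel matrix of the queries.

Let $\gamma_T(\theta)$ be the maximum of $\frac12\log\det(I+\sigma^{-2}K_\theta)$ over all sequences of $T$ queries. For a box $\Theta$, put $\Gamma_T=\max_{\theta\in\Theta}\gamma_T(\theta)$. Note that $1\le S_T(\theta)\le C\gamma_T(\theta)$.

## 4 A Refitting Lens on GP-UCB

**Sharpness controls regret.** GP-UCB maximizes $\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1}$, computed with $\hat\theta_{t-1}$. The argument of [1] does not need a fixed kernel until its last step.

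**Corollary 4.1.** *Let $\beta_t$ be nondecreasing. If $|f-\mu_{t-1}|\le\beta_t^{1/2}\sigma_{t-1}$ on $\mathcal X$ in every round, then GP-UCB satisfies $R_T\le2\sqrt{\beta_TTS_T}$.*

Indeed, round $t$ has regret at most $2\beta_t^{1/2}\sigma_{t-1}(x_t;\hat\theta_{t-1})$, and Cauchy–Schwarz applies.

**When refitting is free.** The following fact is a form of Oppenheim's classical inequality [18].

**Proposition 4.2.** *If $k_\theta(x,x')=k_{\hat\theta}(x,x')\,\mathbb E e^{\mathrm i\langle\omega,x-x'\rangle}$ for a random vector $\omega$, then $\sigma_{t-1}^2(x;\hat\theta)\le\sigma_{t-1}^2(x;\theta)$.*

The hypothesis holds for squared exponential kernels whenever $\hat\theta\ge\theta$ coordinatewise. It also holds for isotropic Matérn kernels with $\hat\theta\ge\theta$, because the inverse gamma law $Q$ is self-decomposable [19]. This means that, for $b\in(0,1)$, a variable $s\sim Q$ has the law of $bs+s'$ for some independent $s'\ge0$.

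In both cases $S_T\le S_T(\theta_{\min}\mathbf 1)\le C\Gamma_T$. The next section shows what changes when ARD is combined with any other $Q$.

## 5 Masking a Query with ARD Lengthscales

We work on domains $\mathcal X=\{x_z=hu_z:z\in Z\}$, where $Z$ is finite, the $u_z\in\mathbb R^d$ are unit vectors, and $0<h\le1$. Throughout this section, $\Theta=[1/2,2]^d$.

### 5.1 Maskable Families

A linear function of size $h$ at $x_w$ usually leaves small traces at many other points. A fixed GP pools those traces to predict $f(x_w)$. We seek a diagonal quadratic form that cancels them.

Call $(u_z)$ **$\varepsilon$-maskable** if every $w\in Z$ has a unit vector $p_w$, with $\langle p_w,u_w\rangle\ge1/2$, for which the following holds. For every $\varphi:\mathbb R\to\mathbb R$ with $|\varphi(a)|\le|a|$, some $b\in[-\varepsilon,\varepsilon]^d$ satisfies

$$\sum_{i=1}^db_iu_{z,i}^2=\varphi(\langle p_w,u_z\rangle)\,\mathbb 1[z\ne w]\qquad\text{for all }z\in Z.\tag{4}$$

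**Lemma 5.1.** *Suppose $Q$ is not a point mass. There are $c_0,c_1>0$, depending only on $Q$, with the following property. If $(u_z)$ is $\varepsilon$-maskable and $\varepsilon\le c_1h$, then every $w\in Z$ has lengthscales $\theta^w\in\Theta$ such that*

$$\|\theta^w-\mathbf 1\|_\infty\le\frac{\varepsilon}{2c_1h},\qquad\big\|c_0h\,\mathbb 1_{\{x_w\}}\big\|_{\theta^w}\le1.$$

By (3), the variance at $x_w$ under $\theta^w$ stays at least $c_0^2h^2$ until $x_w$ itself is queried. No amount of data at the other points changes this.

### 5.2 Compressible Families

We also need every individual kernel to have small information gain. Call $(u_z)$ **$(J,M,\zeta)$-compressible** if, for each $0\le j<J$, all the tensors $u_z^{\otimes j}$ lie within squared distance $\zeta$ of one subspace of dimension at most $M$.

**Lemma 5.2.** *For such a family, with $\tau=4sh^2$,*

$$2\Gamma_T\le J^2M\log\Big(1+\frac T{\sigma^2}\Big)+\frac T{\sigma^2}\int\min\Big\{1,\ 6e^{3\tau}\Big(\zeta+\frac{(2\tau)^J}{J!}\Big)\Big\}\,dQ(s).\tag{5}$$

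*In particular, $\Gamma_T\le C\big(M\Lambda+T\zeta+T\mathcal M_J(h)\big)$.*

### 5.3 Families with Both Properties

Masking asks diagonal quadratic forms to distinguish many points. Compression asks all low-degree features to be nearly dependent. The two requirements are compatible.

**Lemma 5.3.**

*(a) For all integers $J\ge1$ and reals $L\ge1$, there is an integer $m$ with the following property. For every integer $\Delta\ge1$, some family of $N$ vectors is both $2^{1-\Delta}$-maskable and $(J,Ne^{-L\Delta},e^{-L\Delta})$-compressible. Here $2^{m\Delta/2}\le N\le2^{m\Delta}$ and $d\le N^2$.*

*(b) For every power of two $q\ge2$, some family of $q^4$ vectors in dimension $d\le6q^4$ is both $\sqrt{2/q}$-maskable and $(2,6q^3,0)$-compressible.*

*Proof sketch.* For (a), pass the words of a binary code through an erasure channel and take square roots of the output distributions. Diagonal quadratic forms become expectations, which we prescribe using unbiased estimators. Tensor powers are compressible because their Walsh spectra concentrate on an exponentially small fraction of the characters. Part (b) uses a grid whose rows carry the linear trend and whose columns cancel its traces. See Appendix A.4.

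## 6 Theoretical Analysis

We first bound the cost of arbitrary refitting. We then show that the dimension-free exponent is optimal, and that changing the algorithm cannot avoid it.

### 6.1 Sharpness Guarantees for Every Refitting Rule

**Theorem 6.1.** *Consider the Matérn-$\nu$ kernel. Let $\ell\ge0$ be an integer and put $\alpha=\min\{\ell+1,\nu\}$. Take any queries, any sequence $(\hat\theta_t)$, and any reference $\theta$. Let $\varrho\ge1$ satisfy $\hat\theta_t\ge\theta/\varrho$ coordinatewise for all $t$. Then*

$$\frac{S_T}T\le C\varrho^{2\alpha}\,d^{\ell}\,\Lambda^{3\alpha+4}\left(\frac{S_T(\theta)}T\right)^{\alpha/\nu}.$$

*Proof sketch.* On a small ball, all the candidate RKHSs are approximated by the same space of polynomials of degree $\ell$. The ball therefore contains few rounds of large variance, whichever kernels are used. A clustering argument then charges these rounds to the log-determinant of the reference kernel. See Appendix A.5.

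The choices $\ell=0$ and $\ell=\lceil\nu\rceil-1$ give, respectively,

$$\frac{S_T}T=\tilde{\mathcal O}\Big(\big(\Gamma_T/T\big)^{\min\{1,1/\nu\}}\Big),\qquad S_T=\tilde{\mathcal O}\big(d^{\lceil\nu\rceil-1}\,\Gamma_T\big).\tag{6}$$

Here we took $\theta=\theta_{\min}\mathbf 1$ and $\varrho=1$, so the hidden factors do not depend on the width of the box.

The reference can also be the true lengthscale, with $\varrho=\theta_{\max}/\theta_{\min}$. On the event of Corollary 4.1, this gives

$$R_T=\tilde{\mathcal O}\Big(\varrho^\nu d^{(\lceil\nu\rceil-1)/2}\sqrt{\beta_TT\gamma_T(\theta)}\Big).$$

This holds for every rule, including marginal likelihood maximization. Compared with [2, Theorem 6.3], it has no $T^{3/4}$ term, at the price of the displayed prefactor.

### 6.2 Lower Bounds on the Cost of Refitting

**Theorem 6.2.** *Let $\Theta=[1/2,2]^d$. Each statement below holds along an unbounded sequence of horizons $T$. The finite domain $\mathcal X\subset[-1,1]^d$, the queries and the lengthscales $\hat\theta_t\in\Theta$ depend on $T$.*

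*(a) For Matérn-$\nu$ with $\nu>1$, there is $a=a(\nu)>0$ such that $d\le T^2$, $\max_t\|\hat\theta_t-\mathbf 1\|_\infty\le CT^{-a}$, and*

$$\frac{\Gamma_T}T\le CT^{-a},\qquad\frac{S_T}T\ge c\left(\frac{\Gamma_T}T\right)^{1/\nu}.$$

*(b) For Matérn-$\nu$ with $\nu\ge2$, one can have $d\le6T^{4/5}$, $\Gamma_T\le CT^{3/5}\Lambda$ and $S_T\ge cT^{4/5}$.*

*(c) For every $Q$ that is not a point mass, one can have $\Gamma_T=o(T)$ and $S_T\ge cT$.*

*Proof sketch.* Visit the points of a family from Lemma 5.3 in turn, using $\theta^w$ at $x_w$. Each round costs order $h^2$. In (a), every fixed kernel pays only order $h^{2\nu}$ on average. See Appendix A.6.

Part (a) shows that the exponent $1/\nu$ in (6) cannot be increased, even after allowing a factor $T^{o(1)}$. Part (b) gives an explicit polynomial gap with $d=o(T)$. Part (c) shows that the logarithms in the dimension-free bound cannot be replaced by a constant. Together with Proposition 4.2, it also characterizes the squared exponential kernel.

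The optimistic selection principle of [6] can incur these losses. In (a), suppose that $f=0$ and that the UCB is maximized jointly over $x$ and the kernels $\theta^w$. Suppose also that $|\mu_{t-1}|\le\frac12\beta_t^{1/2}\sigma_{t-1}$ for these kernels. Every UCB value then lies between $\frac12\beta_t^{1/2}\sigma_{t-1}$ and $\frac32\beta_t^{1/2}\sigma_{t-1}$. While an unqueried point remains, the selected standard deviation is therefore at least $c_0h/3$.

### 6.3 Regret and Coverage with Unknown Lengthscales

Now let the noise be independent $\mathcal N(0,\sigma^2)$. Let $\mathcal F$ contain the functions with $\|f\|_\theta\le1$ for *some* $\theta\in\Theta$.

**Theorem 6.3.** *Consider the Matérn-$\nu$ kernel and put $\bar\nu=\max\{\nu,1\}$.*

*(a) For every compact $\mathcal X$, every box $\Theta=[\theta_{\min},\theta_{\max}]^d$ and every $T$, some algorithm satisfies*

$$\sup_{f\in\mathcal F}\mathbb ER_T\le C\Lambda^3\,T\,(\Gamma_T/T)^{1/(2\bar\nu)}.$$

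*(b) For $\nu>1$, on the domains of Theorem 6.2(a), every algorithm satisfies*

$$\sup_{f\in\mathcal F}\mathbb ER_T\ge c\,T\,(\Gamma_T/T)^{1/(2\nu)}.$$

*(c) On those domains, query each point once in a fixed order. Let $I_t$ be any interval computed before observation $t$ such that $\mathbb P_f(f(x_t)\in I_t)\ge1-\delta$ for all $t$ and all $f\in\mathcal F$. Then, at $f=0$,*

$$\mathbb E\sum_t|I_t|^2\ge c(1-2\delta)\,T\,(\Gamma_T/T)^{1/\nu}.$$

*Proof sketch.* Information gain bounds the size of a net, on which we run a finite-armed algorithm. Conversely, Lemma 5.1 embeds an unstructured bandit with gap $c_0h$ in $\mathcal F$. See Appendix A.7.

With known lengthscales, regret $\tilde{\mathcal O}(\sqrt{T\Gamma_T})$ is attainable on these finite domains [20]. Not knowing them thus has a polynomial price, in the worst case, exactly when $\nu>1$. This does not contradict [2], whose Assumption 3.1 bounds the norm under *every* candidate kernel.

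## 7 Discussion

Refitting costs nothing beyond $\Gamma_T$ for isotropic Matérn kernels and for squared exponential kernels. For ARD Matérn kernels, it costs at most logarithms when $\nu\le1$ and can cost a polynomial factor when $\nu>1$.

The lower bounds use structured domains whose dimension is polynomial in $T$. By (6), polynomial dimension is necessary for a polynomial gap. The exponent $a$ in Theorem 6.2(a) is small, so we establish tightness when $\Gamma_T$ is only slightly sublinear, and not for every pair $(T,\Gamma_T)$.

Two questions remain open. For $\nu=5/2$, the worst ratio $S_T/\Gamma_T$ lies between $d^{1/4}$ and $d^2$ up to logarithms, and we do not know the exact power. We also do not know whether marginal likelihood or OSCBO can be driven to select a costly sequence.

# Supplementary Materials

Appendix A.1 proves the monotonicity statement. Appendices A.2–A.4 establish the constructions, and Appendices A.5–A.7 prove the three theorems.

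## A Proofs

### A.1 Proof of Proposition 4.2

Put $x_0=x$. The posterior variance is the least mean squared error of a linear predictor:

$$\sigma_{t-1}^2(x;\theta)=\min_{\lambda_0=-1}\Big\{\sum_{i,j=0}^{t-1}\lambda_i\bar\lambda_jk_\theta(x_i,x_j)+\sigma^2\sum_{i=1}^{t-1}|\lambda_i|^2\Big\}.$$

Complex weights are harmless, since their imaginary parts add a nonnegative term. Take a minimizer $\lambda$. By hypothesis, its value is the expectation of the corresponding form for $k_{\hat\theta}$ at the weights $\lambda_je^{\mathrm i\langle\omega,x_j-x\rangle}$. These weights are feasible, so every realization is at least $\sigma_{t-1}^2(x;\hat\theta)$. ∎

### A.2 Proof of Lemma 5.1

Choose a compact interval $U\subset(0,\infty)$ such that $Q_0=Q(\cdot\mid U)$ is not a point mass. Let $\bar s$ be the mean of $Q_0$, and define

$$\psi(\tau)=\bar s-\frac{\int se^{-s\tau}dQ_0}{\int e^{-s\tau}dQ_0}.$$

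Then $\psi(0)=0$, and $\psi'$ is the variance of an exponential tilt of $Q_0$. Hence $\psi'\ge v$ on $[-1,1]$ for some $v\in(0,1]$. Put $c_1=v/2$.

**Choice of lengthscales.** Fix $w$. Taking $\varphi(a)=a$ in (4) shows that $|\langle p_w,u_z\rangle|\le\varepsilon\le v$ for $z\ne w$.

Now define $\varphi(a)=v\psi^{-1}(ha)/h$ for $|a|\le\varepsilon$, and $\varphi(a)=0$ otherwise. Then $|\varphi(a)|\le|a|$. Take the corresponding $b$ from (4), and set

$$\theta^w_i=\big(1+b_i/(vh)\big)^{-1/2},\qquad A=A_{\theta^w}.$$

Since $|b_i|/(vh)\le\varepsilon/(vh)\le1/2$, we have $|\theta_i^w-1|\le\varepsilon/(vh)$, as claimed. By (4),

$$\|Ax_w\|^2=h^2,\qquad\|Ax_z\|^2=h^2+\psi^{-1}(\langle p_w,x_z\rangle)\quad(z\ne w).$$

**Choice of function.** Let

$$F(x)=\int e^{-s(\|Ax\|^2-h^2)}\big(\langle p_w,x\rangle+s-\bar s\big)\,dQ_0(s).$$

At each $x$, this is a positive multiple of $\langle p_w,x\rangle-\psi(\|Ax\|^2-h^2)$. Therefore $F(x_z)=0$ for $z\ne w$. Also $F(x_w)=\langle p_w,x_w\rangle\ge h/2$.

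By (2), $F(x)=\langle g,\Phi(Ax)\rangle$, where

$$g(s)=\frac{\mathbb 1_U(s)\,e^{sh^2}}{Q(U)}\Big(s-\bar s,\ \frac{A^{-1}p_w}{\sqrt{2s}},\ 0,\ 0,\dots\Big).$$

The norm of $g$ is bounded by a constant depending only on $Q$. Rescaling $F$ proves the lemma. ∎

### A.3 Proof of Lemma 5.2

Fix $\theta\in\Theta$ and write $A=A_\theta$, so that $\|A\|\le2$. Let $\Pi_j$ be the orthogonal projection onto the subspace for degree $j$. For $w=hAu_z$, we have $s\|w\|^2\le\tau$. Modify $\Phi(w)(s)$ in three steps.

1. Delete the components with $j\ge J$. The squared error is a Poisson tail probability, at most $(2\tau)^J/J!$.
2. Replace each remaining $w^{\otimes j}$ by $(hA)^{\otimes j}\Pi_ju_z^{\otimes j}$. The squared error is at most $e^{2\tau}\zeta$.
3. Replace $e^{-s\|w\|^2}$ by $\sum_{l<J}(-s\|w\|^2)^l/l!$. The squared error is at most $e^{2\tau}(\tau^J/J!)^2\le e^{3\tau}\tau^J/J!$.

The total squared error is at most $6e^{3\tau}(\zeta+(2\tau)^J/J!)$. Use this approximation on the bounded set $E$ of values $s$ where that expression is below one, and use zero elsewhere. Since $\|\Phi(w)(s)\|=1$, the squared error in $L^2(Q)$ is at most the integral in (5).

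Every approximant is a linear combination of functions $\mathbb 1_E(s)s^{l+j/2}A^{\otimes j}v$, with $j,l<J$ and $v$ in the range of $\Pi_j$. These functions span a space of dimension at most $J^2M$.

Projection onto this space splits any kernel matrix as $K_\theta=K_1+K_2$, with both parts positive semidefinite. Here $K_1$ has rank at most $J^2M$ and trace at most $T$. The trace of $K_2$ is at most $T$ times the integral in (5). Concavity gives

$$\log\det(I+\sigma^{-2}K_\theta)\le\log\det(I+\sigma^{-2}K_1)+\sigma^{-2}\operatorname{tr}K_2,$$

which proves (5). The last claim follows by splitting the integral at $sh^2=1$. ∎

### A.4 Proof of Lemma 5.3

For $z\in\{\pm1\}^n$ and $S\subset[n]$, write $\chi_S(z)=\prod_{i\in S}z_i$. Let $H$ denote Hamming distance.

**Part (a): the family.** Put $\xi=4^{-J}$. Choose $m$ with $\xi^2m\ge\max\{L,\log(em)\}$, and put $n=m\Delta$. A maximal code $Z\subset\{\pm1\}^n$ of minimum distance at least $\Delta$ has size

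$$N\ge\frac{2^n}{\sum_{i<\Delta}\binom ni}\ge2^n(em)^{-\Delta}\ge2^ne^{-\xi^2n}\ge3^{n/2}.$$

Index the coordinates by $\omega\in\{+1,-1,*\}^n$, so that $d=3^n\le N^2$. Let $P_z$ be the law obtained by erasing each bit of $z$ independently with probability $1/4$. Define $u_{z,\omega}=\sqrt{P_z(\omega)}$ for every $z\in\{\pm1\}^n$. Multiplying over the bits gives

$$\langle u_z,u_w\rangle=4^{-H(z,w)}.$$

**Part (a): masking.** Fix $w\in Z$ and take $p_w=u_w$. Let $r(\omega)$ count the unerased positions at which $\omega$ differs from $w$. Under $P_z$, it is binomial with parameters $H(z,w)$ and $3/4$. Hence

$$\mathbb E_z\Big(\frac{4\lambda-1}3\Big)^{r}=\lambda^{H(z,w)}.$$

Comparing coefficients of $\lambda^k$ gives $\mathbb E_zE_k(r)=\mathbb 1[H(z,w)=k]$, where

$$E_k(r)=\binom rk\Big(\frac43\Big)^k\Big(-\frac13\Big)^{r-k},\qquad|E_k(r)|=2^k\binom rk\Big(\frac23\Big)^k\Big(\frac13\Big)^{r-k}\le2^k.$$

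Set $b_\omega=\sum_{k=\Delta}^n\varphi(4^{-k})E_k(r(\omega))$. Distinct codewords have distance at least $\Delta$, so (4) holds. Moreover, $|b_\omega|\le\sum_{k\ge\Delta}2^{-k}=2^{1-\Delta}$.

**Part (a): compression.** Fix $j<J$ and put $\pi_j=(1-4^{-j})/2\le1/2-2\xi$. On the full cube, expand $u_z^{\otimes j}=\sum_S\chi_S(z)v_S$. We have

$$\langle u_z^{\otimes j},u_w^{\otimes j}\rangle=\prod_{i=1}^n(1-\pi_j+\pi_jz_iw_i).$$

Comparing Walsh coefficients shows that the $v_S$ are orthogonal, with $\|v_S\|^2=\pi_j^{|S|}(1-\pi_j)^{n-|S|}$.

Take the span of the $v_S$ with $|S|\le(1/2-\xi)n$. By Hoeffding's inequality, its dimension is at most $2^ne^{-2\xi^2n}\le Ne^{-L\Delta}$. The squared distance of each $u_z^{\otimes j}$ from it is

$$\mathbb P\big(\mathrm{Bin}(n,\pi_j)>(1/2-\xi)n\big)\le e^{-2\xi^2n}\le e^{-L\Delta}.$$

**Part (b): the family.** Choose an odd prime $q'\in[q,2q]$. Consider the unit vectors $q'^{-1/2}\big(e^{2\pi\mathrm i(at^2+a't)/q'}\big)_{t\in\mathbb F_{q'}}$, for $a,a'\in\mathbb F_{q'}$. By the Gauss sum formula, their pairwise inner products have modulus at most $q^{-1/2}$. Keep $q^2$ of them and view them as vectors $g_j\in\mathbb R^{2q'}$.

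Next, let $i=(z,z')$ range over the $q^2$ pairs of points of $\{\pm1\}^{\log_2q}$. Define unit vectors $v_i\in\mathbb R^{2q^2}$ and sign vectors $b^i$ by

$$v_i(S,S',\pm)=\frac{\chi_S(z)\pm\chi_{S'}(z')}{2q},\qquad b^i(S,S',\pm)=\pm\chi_S(z)\chi_{S'}(z').$$

Orthogonality of characters gives $\sum b^{i_0}v_i^2=\mathbb 1[i=i_0]$, where the sum is over coordinates. Each $v_i$ is a vector depending on $z$ plus a vector depending on $z'$. The $v_i$ therefore span at most $2q$ dimensions.

With $e_i,e_j$ standard basis vectors of $\mathbb R^{q^2}$, put

$$u_{ij}=2^{-1/2}\,(e_i\otimes g_j,\ v_i\otimes e_j).$$

These $q^4$ unit vectors have at most $6q^4$ coordinates and span at most $6q^3$ dimensions. This proves compressibility.

**Part (b): masking.** For $w=(i_0,j_0)$, take $p_w=(e_{i_0}\otimes g_{j_0},0)$. Then

$$\langle p_w,u_{ij}\rangle=2^{-1/2}\,\mathbb 1[i=i_0]\,\langle g_j,g_{j_0}\rangle.$$

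On block $j\ne j_0$ of the second component, let $b=2\varphi(\langle p_w,u_{i_0j}\rangle)\,b^{i_0}$. Let $b$ vanish elsewhere. Then (4) holds and $\|b\|_\infty\le\sqrt{2/q}$. ∎

### A.5 Proof of Theorem 6.1

Rescale the coordinates so that $\theta=\mathbf 1$. Then $\|A_{\hat\theta_t}\|\le\varrho$ for all $t$.

**Lemma A.1.** *There is $C_0\ge1$ with the following property. For every $r\in(0,1]$, any set of rounds can be partitioned into clusters $\mathcal C$ such that each cluster's queries lie in a ball of radius $C_0r\Lambda^{3/2}$, and*

$$\sum_{\mathcal C}\min\{1,r^{2\nu}|\mathcal C|\}\le C\Lambda S_T(\theta).$$

*Proof.* Put $\delta_0=r\sqrt{\log(2T^2(1+\sigma^{-2}))}$. We form the clusters in passes. At the start of a pass, every unclustered round is available.

Pick an available round, and let $B_i$ contain the available rounds whose queries are within distance $i\delta_0$ of its query. Take the least $i\ge0$ with $|B_{i+1}|\le2|B_i|$. Necessarily $i\le\log_2T$. Make $B_i$ a cluster, make all of $B_{i+1}$ unavailable, and repeat until no round is available.

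Each pass clusters at least half of the remaining rounds, so there are at most $1+\log_2T$ passes. The radii are as claimed. Clusters from the same pass are more than $\delta_0$ apart.

Fix a pass. On its clustered rounds, the reference kernel matrix dominates the matrix

$$K'_{ij}=\int_{s\ge r^{-2}}e^{-s\|x_i-x_j\|^2}dQ(s)$$

in the semidefinite order. The diagonal entries of $K'$ are at least $cr^{2\nu}$. Its entries between different clusters are at most $\sigma^2/(2T^2)$. If $K''$ denotes its block-diagonal part, it follows that

$$I+\sigma^{-2}K'\succeq\Big(1-\frac1{2T}\Big)(I+\sigma^{-2}K'').$$

Every positive semidefinite $B$ satisfies $\det(I+B)\ge1+\operatorname{tr}B$. Also, deleting rounds cannot increase $\log\det(I+\sigma^{-2}K_\theta)$. Therefore

$$\sum_{\mathcal C\text{ in the pass}}\log(1+cr^{2\nu}|\mathcal C|)\le1+\log\det(I+\sigma^{-2}K_\theta)\le CS_T(\theta).$$

Summing over the passes proves the lemma. ∎

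Call round $t$ **$\eta$-wide** if $\sigma_{t-1}^2(x_t;\hat\theta_{t-1})>\eta$. Let $D=\binom{d+\ell}{\ell}\le Cd^\ell$.

**Lemma A.2.** *There is $C_1\ge4$ with the following property. Let $\eta\in(0,1]$ and $n=\lceil C_1D\Lambda/\eta\rceil$, and suppose that $C_1n\mathcal M_{\ell+1}(h)\le1$. Then any ball of radius $h/\varrho$ contains the queries of fewer than $n$ $\eta$-wide rounds.*

*Proof.* We first approximate a function $F(x)=\langle g,\Phi(Ax)\rangle$ with $\|g\|\le1$ and $\|A\|\le\varrho$. The function $F_s(w)=\langle g(s),\Phi(w)(s)\rangle$ has norm at most $\|g(s)\|$ in the RKHS of $e^{-s\|w-w'\|^2}$. Thus $|F_s|\le\|g(s)\|$. Differentiating that kernel shows that the derivatives of $F_s$ of order $\ell+1$ along unit vectors are at most $Cs^{(\ell+1)/2}\|g(s)\|$.

For $s\le h^{-2}$, replace $F_s$ by its Taylor polynomial of degree $\ell$ at the image of the ball's center. For larger $s$, replace it by zero. Integrating against $Q$ and applying Cauchy–Schwarz gives a polynomial $P$ in $x$, of degree at most $\ell$, such that

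$$|F-P|^2\le C\mathcal M_{\ell+1}(h)\le1/n\le\eta/4$$

on the ball, provided $C_1$ is large.

Suppose the ball contains $n$ wide rounds, so that $n\le T$. Relabel them $1,\dots,n$ in their original order. For each, approximate a maximizer in (3) by a polynomial $P_t$ as above. Then $|P_t|\le2$ on the ball, and

$$P_t(x_t)^2\ge\eta/4,\qquad\sum_{i<t}P_t(x_i)^2\le2\sigma^2+2.$$

The polynomials of degree at most $\ell$, restricted to these queries, form a space of dimension at most $D$. On it, define the positive definite forms

$$G_t(P)=\frac1n\sum_{i=1}^nP(x_i)^2+\sum_{i\le t}P(x_i)^2.$$

The rank-one determinant formula gives

$$\frac{\det G_t}{\det G_{t-1}}=1+\max_{P\ne0}\frac{P(x_t)^2}{G_{t-1}(P)}\ge1+\frac{\eta}{4(6+2\sigma^2)}.$$

Since $G_n=(n+1)G_0$, we obtain $cn\eta\le D\log(n+1)\le D\Lambda$. This contradicts the definition of $n$ when $C_1$ is large. ∎

**Counting wide rounds.** Let $N_\eta$ be the number of $\eta$-wide rounds, and put $\lambda=\alpha/\nu\in(0,1]$. We claim that

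$$N_\eta\le C\varrho^{2\alpha}D\Lambda^{3\alpha+3}\,T^{1-\lambda}S_T(\theta)^\lambda/\eta.\tag{7}$$

Take $n$ as in Lemma A.2. If $n>T$, then $N_\eta<n$ and (7) is immediate.

Otherwise, put $h=(C_2n\Lambda)^{-1/(2\alpha)}$. By (1), including its possible logarithm, $\mathcal M_{\ell+1}(h)\le C(1+\log C_2)/(C_2n)$. Hence Lemma A.2 applies for a large constant $C_2$.

Apply Lemma A.1 to the wide rounds, with $r=h/(C_0\varrho\Lambda^{3/2})$. Every cluster has fewer than $n$ rounds, and $nr^{2\nu}\le1$. Thus $N_\eta r^{2\nu}\le C\Lambda S_T(\theta)$, that is,

$$N_\eta\le C\varrho^{2\nu}\Lambda^{1+3\nu}S_T(\theta)\,(n\Lambda)^{1/\lambda}.$$

Combining this with $N_\eta\le T^{1-\lambda}N_\eta^\lambda$ proves (7). Finally,

$$S_T\le C\int_0^1N_\eta\,d\eta\le C+C\int_{1/T}^1N_\eta\,d\eta,$$

and (7) gives the theorem. ∎

### A.6 Proof of Theorem 6.2

In each construction, query the points cyclically and use $\theta^w$ when querying $x_w$. If $x_w$ has been queried $j$ times before round $t$, then Lemma 5.1 and (3) give

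$$L_t^s(\theta^w)\ge\frac{c_0^2h^2}{1+jc_0^2h^2/\sigma^2}.\tag{8}$$

**Part (a).** Use Lemma 5.3(a) with $J=\lfloor\nu\rfloor+1$ and $L=\nu+1$. Put $h=2^{-\Delta/2}$ and $T=N$. Then $\varepsilon=2h^2$, so Lemma 5.1 applies for large $\Delta$ and gives $\|\theta^w-\mathbf 1\|_\infty\le Ch$.

Each point is queried once, so (8) gives $S_T\ge c_0^2h^2T$. Since $\Lambda\le C\Delta$ and $J>\nu$, Lemma 5.2 and (1) give

$$\Gamma_T/T\le C\big(\Delta e^{-(\nu+1)\Delta}+h^{2\nu}\big)\le Ch^{2\nu}.\tag{9}$$

Finally, $T\le2^{m\Delta}$ implies $h\le T^{-1/(2m)}$. All the claims follow with $a=1/(2m)$.

**Part (b).** Use Lemma 5.3(b) with $q$ large, $h=\sqrt{2/q}/c_1$ and $T=q^5$. Each point is queried $q$ times. By (8), every round costs at least $c/q$, so $S_T\ge cq^4$. Lemma 5.2 and (1) give

$$\Gamma_T\le C\big(q^3\Lambda+q^5h^4\Lambda\big)\le Cq^3\Lambda.$$

**Part (c).** Use Lemma 5.3(a) with $L=1$, $h=1$ and $T=N$. For large $\Delta$, (8) gives $S_T\ge c_0^2T$, where $c_0$ does not depend on $J$. For fixed $J$, (5) and dominated convergence give

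$$\limsup_{\Delta\to\infty}\frac{2\Gamma_T}T\le\sigma^{-2}\int\min\Big\{1,\ 6e^{12s}\frac{(8s)^J}{J!}\Big\}\,dQ(s).$$

The right side tends to zero as $J\to\infty$, again by dominated convergence. A diagonal sequence completes the proof. ∎

### A.7 Proof of Theorem 6.3

**Part (a).** Rescale so that $\theta_{\min}=1$. For every query sequence, the sum in Lemma A.1 is at most $G=C_3\Lambda\Gamma_T$, for some $C_3\ge1$. If $2G\ge T$, the trivial bound $R_T\le2T$ suffices. Otherwise, put

$$r=(2G/T)^{1/(2\nu)},\qquad h=2C_0r\Lambda^{3/2}.$$

Suppose $\mathcal X$ contains $M\le T$ points at mutual distances greater than $h$. Query them cyclically for $T$ rounds and apply Lemma A.1. Each cluster contains repetitions of only one point, so its size is at most $2T/M$. Hence

$$G\ge\sum_{\mathcal C}|\mathcal C|\min\Big\{\frac M{2T},\,r^{2\nu}\Big\}=\min\{M/2,\,2G\}.$$

It follows that $M\le2G<T$. A maximal separated set is therefore an $h$-net with at most $2G$ points.

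For $f\in\mathcal F$ and $\|x-x'\|\le h$, the reproducing property and (1) give

$$|f(x)-f(x')|\le\sqrt{2\mathcal M_1(h)}\le C\Lambda^{1/2}h^{\nu/\bar\nu}\le C\Lambda^{5/2}(\Gamma_T/T)^{1/(2\bar\nu)}.$$

On $M\le T$ arms with means in $[-1,1]$ and $\sigma$-sub-Gaussian noise, the MOSS algorithm has expected regret at most $C\sqrt{MT}$ [21, Theorem 9.1]. Run it on the net. Adding $C\sqrt{GT}$ to $T$ times the discretization error proves (a).

**Part (b).** These domains have $T$ points. Put $\Delta_0=c_0h$. By Lemma 5.1, $f_w=\Delta_0\mathbb 1_{\{x_w\}}$ belongs to $\mathcal F$ for every $w$.

Let $T_w$ count the queries at $x_w$. The Kullback–Leibler divergence between the histories under $f=0$ and under $f_w$ is $\Delta_0^2\,\mathbb E_0T_w/(2\sigma^2)$. Pinsker's inequality gives

$$\mathbb E_{f_w}T_w\le\mathbb E_0T_w+\frac{T\Delta_0}{2\sigma}\sqrt{\mathbb E_0T_w}.$$

Some $w$ has $\mathbb E_0T_w\le1$. Since $h\to0$, the right side is then at most $T/2$ for large $T$. The expected regret under $f_w$ is thus at least $\Delta_0T/2$, and (9) proves the claim.

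**Part (c).** Suppose round $t$ queries $x_w$. The earlier observations have the same law under $f=0$ and under $f_w$. Hence, under $f=0$, the interval $I_t$ contains both $0$ and $\Delta_0$ with probability at least $1-2\delta$. This gives $\mathbb E|I_t|^2\ge(1-2\delta)\Delta_0^2$. Summing over $t$ and applying (9) completes the proof. ∎
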